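# SEMIDEFINITE AND HYPERBOLIC CONSTRAINTS, AND THE APPROXIMATION OF CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in each fixed dimension $d\ge2$, and without auxiliary variables, a linear matrix inequality of size $n$ approximates convex bodies no better in the worst case than do $n$ linear inequalities, up to a factor $O(\log n)$ in the Hausdorff error. For $d\ge3$, hyperbolic constraints of far lower degree attain the same accuracy on the centrally symmetric polytopes that witness this. Even so, for $d\geq100$ the worst-case error of hyperbolic constraints of degree $n$ is $n^{-\Theta(1/d)}$.

*Key words and phrases.* hyperbolicity cone, spectrahedron, convex body, Hausdorff approximation.

## 1. Introduction

Dudley [5], and Bronshtein and Ivanov [4], showed that every convex body in $\mathbb R^d$ lies within Hausdorff distance $O(n^{-2/(d-1)})$ of a polytope with at most $n$ facets. The ball shows that this rate is optimal for polytopes. The ball, however, is described exactly by a small linear matrix inequality (LMI), so one may hope that LMIs do better in general.

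One may hope for still more from hyperbolic programming, as developed by Güler [9] and Renegar [15]. Renegar raised the question of how general hyperbolicity cones are, and used derivatives to relax cones of high degree to cones of low degree. Hyperbolicity cones are now known to be more general than spectrahedral cones [13]. We ask how much either class gains over linear inequalities when the task is to approximate an arbitrary convex body in its original variables.

There are three results. In each, $d$ is fixed and no auxiliary variables are allowed.

- For every $d\ge2$, the worst-case error for LMIs of size $n$ is at least $c\,n^{-2/(d-1)}/\log n$. Thus Dudley's exponent is optimal for semidefinite constraints (Theorem 5). The reason is that a polytope circumscribed about a ball, with $N$ evenly spread facets, cannot be approximated to accuracy $cN^{-2/(d-1)}/\log N$ by an LMI of size less than $N/2$ (Theorem 2).
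- When centrally symmetric, those same polytopes are approximated to that accuracy by hyperbolic constraints of degree $N^{1/(d-1)+o(1)}$ (Theorem 6).
- Hyperbolic constraints nevertheless suffer the curse of dimensionality. For $d\ge100$ there is a convex body, with curvatures between two positive constants, that requires degree $\varepsilon^{-\Omega(d)}$ for accuracy $\varepsilon$ (Theorem 8).

The only earlier route to such lower bounds that we know of is to count parameters [19] against the metric entropy of convex bodies [3]. An LMI has $O(n^2)$ parameters, which gives $n^{-4/(d-1)}$ up to logarithms. A form of degree $n$ has on the order of $n^d$ coefficients, and counting then gives no curse of dimensionality at all. Our lower bounds come from specific bodies, and count no parameters. For the high-dimensional side of the subject, see [1].

## 2. Fundamentals

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$. A *convex body* is a compact convex set with non-empty interior. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in §3, and may depend on $d$ elsewhere.

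> A *spectrahedron of size $n$* is a set $\{x: A_0+\sum_i x_iA_i\succeq0\}$, where the $A_i$ are $n\times n$ real symmetric or complex Hermitian matrices.

If $0$ is an interior point, then $\ker A_0\subseteq\ker A_i$ for all $i$. After a restriction and a congruence, the set is $\{x:A(x)\preceq I\}$, with $A$ linear and of size at most $n$.

A form $p$ of degree $n$ on $\mathbb R^{1+d}$ is *hyperbolic in direction $e$* if $p(e)\neq0$ and, for all $z$, the polynomial $\lambda\mapsto p(\lambda e-z)$ has $n$ real roots $\lambda_i(z)$, the *eigenvalues* of $z$. Let $\Lambda_+=\{z:\lambda_{\min}(z)\ge0\}$, with interior $\Lambda_{++}$. Gårding proved that $\Lambda_+$ is convex, and that any point of $\Lambda_{++}$ can serve as $e$ without changing the cone ([7]; see [15], Theorems 2 and 3).

> A *hyperbolic body of degree $n$* is a convex body of the form $\{x:(1,x)\in\Lambda_+\}$, where $p$ has degree $n$.

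Since the body is bounded and has interior, $\Lambda_+$ is exactly the cone over it. When $e=(1,0)$, the body is $\{x:\mu_p(x)\le1\}$, where $\mu_p(x)$ is the largest root of $t\mapsto p(t,x)$.

> For a convex body $K$ and $n>d$, let $\operatorname{lin}_n(K)$, $\operatorname{sd}_n(K)$ and $\operatorname{hyp}_n(K)$ be the infimal Hausdorff distances from $K$ to convex bodies that are, respectively, polytopes with at most $n$ facets, spectrahedra of size at most $n$, and hyperbolic bodies of degree at most $n$.

Determinants of definite pencils are hyperbolic. Hence, by [4, 5], for $K\subseteq B$,

$$\operatorname{hyp}_n(K)\le\operatorname{sd}_n(K)\le\operatorname{lin}_n(K)\le Cn^{-2/(d-1)}. \tag{1}$$

We use the Golden–Thompson inequality [8, 17], which states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$. It implies, for Hermitian $H,O$ and $\sigma>0$, that

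$$\frac1{\sqrt{2\pi\sigma}}\int_{\mathbb R}\operatorname{tr}\exp\Big(-H-\frac{(O-tI)^2}{2\sigma}\Big)\,dt\ \le\ \operatorname{tr}e^{-H}. \tag{2}$$

In §6 we also use the solution of the Lax conjecture.

**Theorem 1** (Helton and Vinnikov [10]; Lewis, Parrilo and Ramana [11])**.** *If $p$ is hyperbolic in direction $e$ and has degree $n$, then for any $z,h$ there are real symmetric $n\times n$ matrices $Z,H$ such that $p(ae+bz+ch)=p(e)\det(aI+bZ+cH)$ for all $a,b,c$.*

## 3. Facets Counted

The *tangent disc of radius $r$* at a unit vector $\xi$ is $\{\xi+h:h\perp\xi,\ |h|\le r\}$. For a set $X$ of unit vectors, put

$$K_X:=\{x:\langle\xi,x\rangle\le1\text{ for all }\xi\in X\}.$$

If $\xi,\xi'$ are unit vectors at distance $t\ge2r$, then $\langle\xi',\xi+h\rangle\le1-t^2/2+tr\le1$ on the tangent disc of radius $r$ at $\xi$. So when $X$ is $2r$-separated, $K_X$ contains $B$ and all of these discs.

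An exact LMI for $K_X$ has size at least $|X|$, because each facet contributes a linear factor to the determinant. The next theorem shows that this count largely survives approximation.

**Theorem 2.** *Let $0<r\le1$ and $\varepsilon\ge0$, and let $X$ be a $2r$-separated set of $N$ unit vectors. Let $S$ be a spectrahedron of size $n$ that contains $B$ and the tangent discs of radius $r$ at the points of $X$. If $S\subseteq(1+\varepsilon)K_X$, then*

$$n\ \ge\ \frac34\,N\exp\Big(-Cd^2\,\frac{\varepsilon}{r^2}\log\frac2r\Big).$$

Write $S=\{x:A(x)\preceq I\}$ with $A(x)=\sum x_iA_i$. For $\xi\in X$ we have $\lambda_{\max}(A(\xi))\ge1/(1+\varepsilon)$. Fix a unit vector $v_\xi$ with

$$\langle v_\xi,(I-A(\xi))v_\xi\rangle\le\varepsilon .$$

If $\varepsilon=0$, then $v_\xi$ is a joint eigenvector of the $A_i$, with eigenvalues $\xi_i$. In general the error can be of order $\sqrt\varepsilon/r$, which may be far too large to distinguish neighboring points of $X$. The following lemma supplies better matrices once $\xi$ has been roughly located. They depend on the rough location $y$ and its uncertainty $\psi$, but not on $\xi$.

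**Lemma 3.** *For $y\in\mathbb R^d$ and $\psi\ge r/4$ there are Hermitian matrices $O_1(y,\psi),\dots,O_d(y,\psi)$, continuous in $y$, such that for all $\xi\in X$ and all $i$,*

$$\big\|(O_i(y,\psi)-\xi_iI)v_\xi\big\|^2\le C\Big(1+\frac{|y-\xi|^2}{\psi^2}\Big)^5\psi^2\,\frac{\varepsilon}{r^2}.$$

*Proof.* Since $B\subseteq S$, we have $A(x)\preceq|x|I\preceq\frac12(1+|x|^2)I$ for all $x$. Thus

$$G:=\big(\psi^2+\tfrac12(1+|y|^2)\big)I-A(y)\ \succeq\ \psi^2I .$$

For $k\in\mathbb Z$, let $\chi_k(t)=\cos(\frac\pi2(\log_2t-k))$ on $[2^{k-1},2^{k+1}]$, and let $\chi_k=0$ elsewhere. The map $t\mapsto(\chi_k(t))_k$ takes $(0,\infty)$ to unit vectors of $\ell^2$, and is Lipschitz as a function of $\log t$. Hence

$$\sum_k\big(\chi_k(t)-\chi_k(g)\big)^2\le C\,\frac{(t-g)^2}{t^2}\qquad(t,g>0). \tag{3}$$

Define

$$O_i(y,\psi):=\sum_k\chi_k(G)A_i\chi_k(G).$$

Now fix $\xi\in X$, and put

$$v=v_\xi,\quad P=I-A(\xi),\quad E(h)=A(h)-\langle\xi,h\rangle I,$$

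$$\delta=y-\xi,\quad g=\psi^2+\tfrac12|\delta|^2,\quad \kappa=g/\psi^2\ge1 .$$

Then $P\succeq0$ and $G=gI+P-E(\delta)$.

*Consequences of containing the ball.* The inequality $A(x)\preceq\frac12(1+|x|^2)I$ at $x=\xi+h$ reads $E(h)\preceq P+\frac12|h|^2I$. Taking $h=2\delta$ gives

$$P\preceq2G+|\delta|^2I\preceq2\kappa G. \tag{4}$$

Let $E:=A_i-\xi_iI$. Taking for $h$ a multiple of the $i$th coordinate vector gives

$$\pm E\preceq s^{-1}P+\tfrac s2I\qquad(s>0). \tag{5}$$

With $s=\psi$, this yields $\|G^{-1/2}EG^{-1/2}\|\le3\kappa/\psi$.

*Consequences of containing the disc.* For $h\perp\xi$ we have $\pm E(h)\preceq(|h|/r)P$. Also $E(\xi)=-P$. Hence $\pm E(h)\preceq(2|h|/r)P$ for every $h$, and therefore

$$|\langle w,E(h)v\rangle|\le\frac{2|h|}r\,\langle w,Pw\rangle^{1/2}\langle v,Pv\rangle^{1/2}\quad\text{for all }w .$$

Together with (4) and $\langle v,Pv\rangle\le\varepsilon$, this gives

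$$\|G^{-1/2}E(h)v\|\le\frac{2|h|}{r}\sqrt{2\kappa\varepsilon}. \tag{6}$$

In the same way, $\|G^{-1/2}Pv\|\le\sqrt{2\kappa\varepsilon}$. Since $r\le4\psi$ and $|\delta|\le\sqrt{2\kappa}\,\psi$, the vector

$$u:=G^{-1/2}(G-gI)v=G^{-1/2}(Pv-E(\delta)v)$$

satisfies

$$\|u\|^2\le C\kappa^2\psi^2\varepsilon/r^2. \tag{7}$$

*The estimate.* Let $\Pi_k$ be the spectral projection of $G$ for $(0,2^{k+1}]$, and put $f_k=\Pi_kE\chi_k(G)v$. Since $\sum\chi_k(G)^2=I$, we have $(O_i-\xi_iI)v=\sum_k\chi_k(G)f_k$, and Cauchy–Schwarz gives

$$\|(O_i-\xi_iI)v\|^2\le\sum_k\|f_k\|^2 .$$

Suppose $2^k\ge4g$. The first inequality of (4), and (5) with $s=2^{k/2}$, show that $\|\Pi_kE\Pi_k\|\le C2^{k/2}$. On the support of $\chi_k$ we have $(t-g)^2/t\ge2^{k-3}$. Thus

$$\|f_k\|^2\le C2^k\|\chi_k(G)v\|^2\le C\|\chi_k(G)u\|^2,$$

and these terms sum to at most $C\|u\|^2$.

Suppose $2^k<4g$. Then $\|\Pi_kG^{1/2}\|^2\le8g$, so

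$$\|f_k\|\le\sqrt{8g}\,\Big(\chi_k(g)\|G^{-1/2}Ev\|+\frac{3\kappa}\psi\big\|G^{1/2}(\chi_k(G)-\chi_k(g)I)v\big\|\Big).$$

By (3) and (6), the squares of these terms sum to at most $Cg\,(\kappa\varepsilon/r^2+\kappa^2\psi^{-2}\|u\|^2)$.

The lemma now follows from (7) and $g=\kappa\psi^2$. $\square$

*Proof of Theorem 2.* Let $J$ be the least integer with $2^{-J}\le r/4$, so that $J\le C\log(2/r)$. Put $\psi_j=2^{-j}$ and $\sigma_j=\psi_j^2/d$. For $\mathbf y=(y_1,\dots,y_J)\in(\mathbb R^d)^J$, set $y_0=0$ and $O_{ji}=O_i(y_{j-1},\psi_{j-1})$. Define

$$H(\mathbf y)=\sum_{j=1}^J\sum_{i=1}^d\frac{(O_{ji}-y_{ji}I)^2}{2\sigma_j},\qquad Z(\mathbf y)=\prod_{j=1}^J(2\pi\sigma_j)^{-d/2}\cdot\operatorname{tr}e^{-H(\mathbf y)} .$$

Each coordinate of $y_J$ occurs in only one term of $H$. Integrating it by (2) removes that term. Once all terms with $j=J$ are gone, the same holds for $y_{J-1}$, and so on. Hence

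$$\int Z(\mathbf y)\,d\mathbf y\le\operatorname{tr}I\le n. \tag{8}$$

The sets $\Omega_\xi=\{\mathbf y:|y_J-\xi|<r\}$, $\xi\in X$, are disjoint. We bound the integral over each from below.

Fix $\xi$, and let $v=v_\xi$. Let $\mathbb P$ and $\mathbb E$ refer to independent Gaussian vectors $y_1,\dots,y_J$ with mean $\xi$ and covariances $\sigma_jI$. Let $\gamma$ be their joint density. Expanding the squares in $\operatorname{tr}e^{-H}\ge e^{-\langle v,Hv\rangle}$ gives $Z\ge\gamma\,e^{-L-R}$, where

$$L=\sum_{j,i}\frac{(\xi_i-y_{ji})\langle v,(O_{ji}-\xi_iI)v\rangle}{\sigma_j},\qquad R=\sum_{j,i}\frac{\|(O_{ji}-\xi_iI)v\|^2}{2\sigma_j}.$$

For $j\ge1$, the variable $|y_j-\xi|^2/\psi_j^2$ is an average of squares of standard Gaussians. For $j=0$ it equals $1$. Its fifth moment is therefore bounded by an absolute constant, and Lemma 3 gives

$$\mathbb ER\le\eta:=Cd^2J\varepsilon/r^2 .$$

Since $O_{ji}$ depends only on $y_{j-1}$, the terms of $L$ are centered and mutually orthogonal. Thus $\mathbb EL=0$ and $\mathbb EL^2\le2\,\mathbb ER\le2\eta$.

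By Markov's inequality, $\mathbb P(\Omega_\xi^c)\le\psi_J^2/r^2\le1/16$. Consequently

$$\mathbb E[L\mathbf 1_{\Omega_\xi}]=-\mathbb E[L\mathbf 1_{\Omega_\xi^c}]\le\tfrac14\sqrt{2\eta}\le\tfrac\eta2+\tfrac1{16}.$$

Jensen's inequality, conditioned on $\Omega_\xi$, now yields

$$\int_{\Omega_\xi}Z\ \ge\ \tfrac{15}{16}\exp\Big(-\tfrac{16}{15}\big(\tfrac32\eta+\tfrac1{16}\big)\Big)\ \ge\ \tfrac34e^{-2\eta}.$$

Sum over $\xi$ and compare with (8). $\square$

This use of Golden–Thompson is akin to the proof of entropic uncertainty relations by Frank and Lieb [6]. Bounding a dimension by extracting information from a unit vector in successive stages is an idea familiar from Nayak [12].

**Corollary 4.** *Let $X$ and $r$ be as in Theorem 2. Let $K\subseteq K_X$ be a convex body containing $B$ and the tangent discs of radius $r$ at the points of $X$. If $n<N/2$, then*

$$\operatorname{sd}_n(K)\ge\frac{c\,r^2}{d^2\log(2/r)} .$$

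*Proof.* Suppose $S$ is within Hausdorff distance $\varepsilon\le1/2$ of $K$. Since $B\subseteq K$, comparing support functions gives $K\subseteq(1-\varepsilon)^{-1}S\subseteq(1+4\varepsilon)K$. Apply Theorem 2 to $(1-\varepsilon)^{-1}S$. $\square$

## 4. Dudley's Exponent

**Theorem 5.** *Fix $d\ge2$.*

*(a) For all $n>d$,*

$$\frac{c\,n^{-2/(d-1)}}{\log n}\ \le\ \sup_{K\subseteq B}\operatorname{sd}_n(K)\ \le\ Cn^{-2/(d-1)} .$$

*(b) There is a single convex body $K$ with $\operatorname{sd}_n(K)\ge c\,n^{-2/(d-1)}(\log n)^{-5}$ for all $n>d$.*

*(c) Every convex body outside a set of first Baire category satisfies $\operatorname{sd}_n(K)>n^{-2/(d-1)}(\log n)^{-2}$ for infinitely many $n$.*

*Proof.* For $r\le1/2$, let $X_r$ be a maximal $2r$-separated set of unit vectors. Every unit vector is within $2r$ of $X_r$. Hence $|X_r|\ge cr^{-(d-1)}$ and $K_{X_r}\subseteq2B$.

(a) The upper bound is (1). For the lower bound, take $r=cn^{-1/(d-1)}$, with $c$ so small that $|X_r|>2n$. Apply Corollary 4 to $K_{X_r}$, and scale by $1/2$.

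(b) Choose spherical caps $U_k$ of angular radius $1/(10k^2)$, centered at the angles $1/k$ along a great circle. For $k\ge k_0$, the cap $U_k$ is at distance at least $2^{1-k}$ from the others, and contains a $2^{1-k}$-separated set $Y_k$ of at least $c(2^k/k^2)^{d-1}$ points. Let

$$K=2B\cap\bigcap_{k\ge k_0}K_{Y_k}.$$

Corollary 4 applies to $K$ with $X=Y_k$ and $r=2^{-k}$. Take the least $k\geq k_0$ with $|Y_k|>2n$. Then $2^k\le Ck^2n^{1/(d-1)}$ and $k\le C\log n$, while $\operatorname{sd}_n(K)\ge c4^{-k}/k$.

(c) The function $\operatorname{sd}_n$ is continuous. So for each $m$, the bodies satisfying the stated inequality for some $n\ge m$ form an open set. It suffices to show that this set is dense.

Bodies $K_0=Q+\rho B$, with $Q$ a polytope and $\rho>0$, are dense. Fix one, and let $K_r$ be the intersection of its supporting halfspaces with normals in $X_r$. Then $K_r\to K_0$ as $r\to0$.

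Let $q$ be a vertex of $Q$, and let $X$ consist of the points of $X_r$ in the normal cone at $q$. For small $r$ we have $|X|\ge cr^{-(d-1)}$, with constants now depending on $K_0$. Moreover,

$$K_{X_r}\subseteq\rho^{-1}(K_r-q)\subseteq K_X .$$

Corollary 4 gives $\operatorname{sd}_n(K_r)\ge cr^2/\log(2/r)$ for some $n$ of order $r^{-(d-1)}$. For small $r$, this exceeds $n^{-2/(d-1)}(\log n)^{-2}$. $\square$

## 5. Polytopes Relaxed

Theorem 1 transfers many facts about matrices to hyperbolic polynomials. For $d\ge3$, Theorem 2 does not transfer.

Call $X$ a *symmetric $r$-net* if $X=-X$, the set $X$ is $2r$-separated, and every unit vector is within $2r$ of $X$. Such sets exist for $0<r\le1/2$, by greedy choice of antipodal pairs. They have on the order of $r^{-(d-1)}$ points.

**Theorem 6.** *Let $X$ be a symmetric $r$-net, $0<r\le1/2$, and let $0<\theta\le1$. There is a hyperbolic body $K'$ of degree at most $C\theta^{-3d}/r$ with*

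$$K_X\subseteq K'\subseteq(1+\theta r^2)K_X .$$

*Proof.* On the unit sphere, the gauge of $K_X$ is $\cos\varphi_0(x)\ge1/2$, where $\varphi_0(x)\le\pi r$ is the angle from $x$ to $X$. It suffices to find $p$ of the stated degree with $\mu_p=\cos\varphi_0+O(\theta r^2)$ on the sphere. One then decreases $\theta$ by a constant factor and rescales.

Let $T_n$ be the Chebyshev polynomial, with $n$ even. Let $h$ be an even polynomial of degree at most $n$, with $|h|\le1$ on the sphere. Then

$$p_h(t,x):=|x|^n\big(T_n(t/|x|)-h(x/|x|)\big)$$

is a form of degree $n$, hyperbolic in direction $(1,0)$. On the sphere,

$$\mu_{p_h}(x)=\cos\alpha(x),\qquad\alpha(x):=\tfrac1n\arccos h(x). \tag{9}$$

Our $p$ will be a product of such forms, each accounting for many facets.

*Parameters.* Let $b>0$ be a small constant depending on $d$. If $b\theta^2/r<2$, then $|X|\le C\theta^{-2(d-1)}$, and $K_X$ itself will do. Otherwise put

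$$m=\lceil b\theta^2/r\rceil,\qquad\nu=2\lceil m/\theta\rceil,\qquad n=\nu+2dm .$$

Then

$$\theta/3\le m/\nu\le\theta/2,\qquad \nu\le n\le(1+d\theta)\nu,\qquad 2b\theta\le nr\le6(1+d)b\theta .$$

The kernel $k(\varphi)=\big(\sin m\varphi/(m\sin\varphi)\big)^{2d}$ is an even polynomial in $\cos\varphi$, of degree less than $2dm$. It decreases on $[0,\pi/m]$. On $[0,\pi/2]$ it satisfies the standard bounds

$$0\le k(\varphi)\le\Big(\frac\pi{2m\varphi}\Big)^{2d},\qquad c\min(1,m^2\varphi^2)\le1-k(\varphi)\le Cm^2\varphi^2 .$$

Put $w(\varphi)=k(\varphi)\cos\nu\varphi$. For $\varphi\le\pi r$, Taylor expansion gives

$$1-w(\varphi)=\tfrac12n^2\big(\varphi^2+O(\theta r^2)\big). \tag{10}$$

On $[\pi r,\pi/(2\nu)]$, the function $w$ decreases. On $[\pi/(2\nu),\pi/2]$ we have $1-w\ge1-k\ge c\theta^2$, which is at least $\frac12n^2(\pi r)^2$ if $b$ is small enough. Fix such a $b$. Then on all of $[0,\pi/2]$,

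$$1-w(\varphi)\ge\tfrac12n^2\big(\min(\varphi,\pi r)^2-O(\theta r^2)\big). \tag{11}$$

*The factors.* Color the lines spanned by the points of $X$ so that lines of equal color make an angle of at least $1/(\theta m)$. Greedy coloring uses at most $C(\theta mr)^{-(d-1)}\le C\theta^{-3(d-1)}$ colors.

Fix a color. For a unit vector $x$, let $\varphi_\ell(x)\in[0,\pi/2]$ be its angle to the line $\ell$. Let $\varphi(x)$ be the least such angle among lines of this color.

Apart from one nearest line, every line of this color has $\varphi_\ell\ge1/(2\theta m)$. For each $j\ge1$, at most $Cj^{d-1}$ of them have $j\le2\theta m\varphi_\ell<j+1$. Their values $k(\varphi_\ell)$ therefore sum to at most $\tau:=C\theta^{2d}$. Define

$$h(x)=\frac1{1+\tau}\sum_{\ell\text{ of this color}}w(\varphi_\ell(x)).$$

On the sphere, $h$ is an even polynomial of degree at most $n$. It satisfies $|h|\le1$ and

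$$|h-w(\varphi)|\le2\tau=O(\theta^3)=O(n^2\theta r^2).$$

Now $1-h=1-\cos n\alpha$, and for $t\in[0,\pi]$,

$$1-\cos t\le t^2/2\le(1-\cos t)+C(1-\cos t)^2.$$

Hence (11) gives $\alpha^2\ge\min(\varphi,\pi r)^2-O(\theta r^2)$ everywhere, and (10) gives $\alpha^2\le\varphi^2+O(\theta r^2)$ where $\varphi\le\pi r$.

Let $p$ be the product of the forms $p_h$ over all colors. Its degree is at most $Cn\theta^{-3(d-1)}\le C\theta^{-3d}/r$. By (9), $\mu_p=\cos\alpha_0$, where $\alpha_0$ is the least of the functions $\alpha$. The least of the functions $\varphi$ is $\varphi_0\le\pi r$, so $\alpha_0^2=\varphi_0^2+O(\theta r^2)$. Since $t\mapsto\cos\sqrt t$ is Lipschitz, the proof is complete. $\square$

**Corollary 7.** *Fix $d\geq2$. For $0<r\le1/2$, let $\varepsilon=cr^2/\log(2/r)$. There is a hyperbolic body $K'$ of degree at most $Cr^{-1}\log^{3d}(2/r)$ such that every spectrahedron $S$ with $K'\subseteq S\subseteq(1+\varepsilon)K'$ has size at least $cr^{-(d-1)}$.*

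*Proof.* Take $\theta=\varepsilon/r^2$ in Theorem 6. Then $K_X\subseteq S\subseteq(1+3\varepsilon)K_X$, and Theorem 2 applies. $\square$

So degree $n$ can force size $n^{d-1-o(1)}$, at accuracy $n^{-2-o(1)}$. By Dudley's theorem, no larger exponent is possible at that accuracy.

Raghavendra, Ryder, Srivastava and Weitz [14] obtained exponential gaps between degree and size as the number of variables grows. Their proof is a packing argument, and requires exponentially small error. The device of perturbing by a term that is constant along lines in direction $e$, as in $p_h$, also appears in their work.

## 6. Degree Forced

The polytopes of §4 do not show that hyperbolic approximation becomes harder with the dimension. For that, we use a body with nearly flat pieces at every scale.

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. For each $d\ge100$ there is a convex body $K\subset\mathbb R^d$ such that, for $0<\varepsilon\le1$, every hyperbolic body within Hausdorff distance $\varepsilon$ of $K$ has degree at least $c\,\varepsilon^{-c_0d}$.*

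*The boundary of $K$ is $C^{1,1}$. Its principal curvatures, defined almost everywhere, lie between two positive constants depending on $d$.*

Together with (1), this shows that $\sup_{K\subseteq B}\operatorname{hyp}_n(K)=n^{-\Theta(1/d)}$ as $n\to\infty$. The theorem applies in particular to bounded slices of the derivative relaxations of [15]. What counts there is the degree of the derivative polynomial, however large the degree of the original.

We prepare a potential function and a convex function. For a positive integer $q$ and $z\in\Lambda_{++}$, let

$$\Phi(z):=\sum_i\lambda_i(z)^{-q}.$$

This is homogeneous of degree $-q$, and $\Phi(e)=n$.

**Lemma 9.** *Let $z\in\Lambda_{++}$.*

*(a) If $h\in\Lambda_+$, then $\Phi(z+h)\le\Phi(z)$.*

*(b) If $D\ge2$ and $z\pm Dh\in\Lambda_+$, then $\frac12\big(\Phi(z+h)+\Phi(z-h)\big)\le e^{2q^2/D^2}\Phi(z)$.*

*Proof.* By Theorem 1, $\Phi(z+th)=\operatorname{tr}(Z+tH)^{-q}$, with $Z\succ0$. In (a) we have $H\succeq0$, so the claim is monotonicity of eigenvalues.

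In (b), the matrix $M=Z^{-1/2}HZ^{-1/2}$ has norm at most $\nu:=1/D$. Expanding each inverse in a geometric series gives

$$\operatorname{tr}(Z\pm H)^{-q}=\sum_{m_1,\dots,m_q\ge0}(\mp1)^{\sum m_i}\operatorname{tr}\big(Z^{-1}M^{m_1}\cdots Z^{-1}M^{m_q}\big).$$

By Hölder's inequality for Schatten norms, each trace has absolute value at most $\nu^{\sum m_i}\operatorname{tr}Z^{-q}$. Averaging the two signs removes the odd terms. The average is therefore at most $\Phi(z)$ times

$$\tfrac12\big((1-\nu)^{-q}+(1+\nu)^{-q}\big)=(1-\nu^2)^{-q/2}\cosh(q\operatorname{artanh}\nu)\le e^{2q^2\nu^2}.\qquad\square$$

Part (b) is a relative of the type 2 inequality for trace classes [18]. Song and Zhang [16] carried that inequality over to hyperbolic polynomials by applying Theorem 1 one sign at a time, as we shall do. We use negative powers because the hypothesis in (b) then involves only the shape of the cone near $z$. This allows the inequality to be applied at one scale after another.

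Put $D=d-1$ and $\gamma=1/2304$. Fix an absolute constant $\beta\in(0,1/4)$ with

$$-\beta\log\beta-(1-\beta)\log(1-\beta)\le\gamma/2 .$$

The greedy (Gilbert–Varshamov) construction gives a set $\mathcal C\subseteq\{\pm1\}^D$, with $|\mathcal C|\ge2^De^{-\gamma D/2}$, whose elements differ pairwise in more than $\beta D$ places. Distinct points of $\mathcal C\cup\{0\}$ are thus at distance at least $2\sqrt{\beta D}$.

Let $\rho=\beta/32$ and $a_j=D\rho^{2j}/2$. For a word $w=s_1\cdots s_j$ over $\mathcal C$, possibly empty, put

$$x_w=\sum_{i=1}^j\rho^{i-1}s_i,\qquad\ell_w(x)=\langle x_w,x\rangle-\tfrac12|x_w|^2 .$$

So $\ell_w$ is the tangent to $Q(x)=\frac12|x|^2$ at $x_w$.

**Lemma 10.** *There is a convex $C^{1,1}$ function $f$ on $\mathbb R^D$, with $\frac1DI\preceq\nabla^2f\preceq2I$ almost everywhere, such that for every word $w$ of length $j$:*

*(a) $f\ge\ell_w$, with equality at $x_w$;*

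*(b) $f\le\ell_w+12a_j$ on $\{x:\|x-x_w\|_1\le2D\rho^j\}$;*

*(c) $f(x_{ws})=\ell_w(x_{ws})+a_j$ for all $s\in\mathcal C$.*

*Proof.* Let $F=\sup_v\ell_v$, so that $F\le Q$. We claim that

$$F(x_w+y)\le\ell_w(x_w+y)+2\rho^j\|y\|_1\qquad\text{if }\|y\|_1\le4D\rho^j. \tag{12}$$

For any word $v$, put $\Delta=x_v-x_w$. Then $(\ell_v-\ell_w)(x_w+y)=\langle\Delta,y\rangle-\frac12|\Delta|^2$. If $v$ extends $w$, then $\|\Delta\|_\infty\le2\rho^j$, which suffices.

Otherwise, pad both words with zero vectors, and let $i\le j$ be the first position where they differ. Then

$$\|\Delta\|_\infty\le4\rho^{i-1},\qquad|\Delta|\ge\rho^{i-1}\sqrt D\,(2\sqrt\beta-4\rho)\ge\rho^{i-1}\sqrt{\beta D}.$$

So $\langle\Delta,y\rangle\le16D\rho^{2i-1}\le\frac12|\Delta|^2$. This proves (12).

Next let

$$F_1(x)=\min_z\tfrac12\big(F(2x-z)+Q(z)\big),\qquad f=\big(1-\tfrac1D\big)F_1+\tfrac1DQ .$$

The function $F_1$ is a rescaled Moreau envelope. It is convex, with a $2$-Lipschitz gradient, and this gives the bounds on $\nabla^2f$.

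Since $F$ is convex and $F\le Q$, we have $F\le F_1\le Q$. Thus $F\le f\le Q$, and $f=Q$ at every $x_v$. This gives (a) and (c).

Finally, let $\|y\|_1\le2D\rho^j$. Taking $z=x_w$ and using (12) shows that $(F_1-\ell_w)(x_w+y)\le4D\rho^{2j}$. Also $\frac1D(Q-\ell_w)(x_w+y)\le2D\rho^{2j}$. This gives (b). $\square$

*Proof of Theorem 8.* Let $\Omega=\{x:\|x\|_1\le4D\}$, which contains all the sets in Lemma 10(b). Choose $Y$ exceeding $f+12a_0+2$ on the $1$-neighborhood of $\Omega$. Choose a smooth convex $\phi:\mathbb R\to\mathbb R$ with $\phi(y)=-y$ for $y\le Y$, with $\phi''>0$ on $(Y,\infty)$, and with $\phi(y)\to\infty$ as $y\to\infty$. Define

$$K=\{(x,y):f(x)+\phi(y)\le0\}.$$

This is a convex body with $C^{1,1}$ boundary. It lies in the epigraph of $f$, and agrees with the epigraph below height $Y$.

On a unit tangent vector $(u,t)$, the Hessian of $f+\phi$ is at least $|u|^2/D+\phi''(y)t^2$. This is positive, because $u=0$ forces $\phi'(y)=0$, and hence $y>Y$. Compactness gives the curvature bounds.

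Let $K'$ be a hyperbolic body of degree $n$ within distance $\varepsilon$ of $K$, with cone $\Lambda_+$. By adjusting $c$, we may assume $\varepsilon$ is small. There is a constant $L$, depending only on $K$, such that:

(i) if $x\in\Omega$ and $0\le y-f(x)\le12a_0$, then $[x,y]:=(1,x,y+L\varepsilon)$ lies in $\Lambda_{++}$;

(ii) for every word $w$, the inequality $y\ge\ell_w(x)-L\varepsilon$ holds on $K'$.

For (i), choose $L$ so that $K$ contains the ball of radius $2\varepsilon$ about $(x,y+L\varepsilon)$. For (ii), use that the slopes $x_w$ are bounded.

For $w$ of length $j$, put

$$z_w=[x_w,\ f(x_w)+12a_j].$$

Take eigenvalues in direction $e=z_\emptyset$, let $q=\lceil D/48\rceil$, and set $\Psi_w=a_j^q\,\Phi(z_w)$. Then $\Psi_\emptyset=a_0^qn$. We claim that

$$\text{for every }w\text{ there is }s\in\mathcal C\text{ with }\ \Psi_{ws}\le e^{-\gamma D}\Psi_w. \tag{13}$$

For $s\in\{\pm1\}^D$, let

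$$u_s=[x_w+\rho^js,\ \ell_w(x_w+\rho^js)+12a_j].$$

Then $u_s=z_w+\sum_is_ih_i$, where $h_i$ moves the $i$th coordinate by $\rho^j$, parallel to the graph of $\ell_w$. By (i) and Lemma 10(a,b), each partial sum $z=z_w+\sum_{k<i}s_kh_k$ lies in $\Lambda_{++}$, as do the points $z\pm Dh_i$.

Applying Lemma 9(b) $D$ times, the average of $\Phi(u_s)$ over all $s$ is at most $e^{2q^2/D}\Phi(z_w)$. Hence some $s\in\mathcal C$ satisfies

$$\Phi(u_s)\le e^{2q^2/D+\gamma D/2}\,\Phi(z_w).$$

For this $s$, Lemma 10(c) gives $u_s=[x_{ws},\,f(x_{ws})+11a_j]$. With $\kappa=11a_j/(12a_{j+1})>1$, we have

$$\kappa z_{ws}-u_s=(\kappa-1)\,[x_{ws},f(x_{ws})]\in\Lambda_+ .$$

Lemma 9(a) and homogeneity give $\Phi(z_{ws})\le\kappa^q\Phi(u_s)$. Therefore

$$\Psi_{ws}\le\exp\Big(-\frac q{12}+\frac{2q^2}D+\frac{\gamma D}2\Big)\Psi_w .$$

Now $q/12-2q^2/D\ge2\gamma D-2/D$, and $2/D\le\gamma D/2$ because $D\ge96$. This proves (13).

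It remains to bound $\Psi_w$ from below. By (ii), the homogenization $\Theta$ of $y-\ell_w(x)+L\varepsilon$ is non-negative on $\Lambda_+$. Applying it to $z_w-\lambda_{\min}(z_w)e$ gives

$$\lambda_{\min}(z_w)\le\frac{\Theta(z_w)}{\Theta(e)}\le\frac{12a_j+2L\varepsilon}{12a_0}.$$

Thus $\Psi_w\ge(a_0/2)^q$ whenever $6a_j\ge L\varepsilon$. Let $j$ be the largest such integer. Applying (13) $j$ times, starting from the empty word, we obtain

$$n\ \ge\ 2^{-q}e^{\gamma Dj}\ \ge\ c\,\varepsilon^{-\gamma D/(2\log(1/\rho))}.$$

Since $\gamma$ and $\rho$ are absolute constants, the theorem follows. $\square$

## 7. Of What Remains

We do not know whether the factor $\log n$ in Theorem 5(a) can be removed. It comes from adding the errors of Lemma 3 over all scales.

For hyperbolic constraints, we have determined the worst-case exponent only up to an absolute factor, and the constant $c_0$ given by our proof is very small. Theorem 6 makes it plausible that hyperbolic constraints improve on Dudley's exponent for all convex bodies when $d\ge3$. We have not proved this.

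Finally, none of our lower bounds applies to descriptions with auxiliary variables. These can be far more economical, as Ben-Tal and Nemirovski [2] showed for linear approximations of the ball.
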